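# The Global Oracle Property of Standardized Penalized Likelihood for Structural Equation Models on Unbounded Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Chen, and Weng (2017) stated that the global maximizer of a SCAD or MCP penalized likelihood (PL) for structural equation modeling (SEM) is an oracle estimator when the expected likelihood of the full model has a unique, nondegenerate maximizer. We show that this requirement is insufficient on the natural, unbounded parameter space, and that it can be dropped for almost every parameter if the penalty acts on residual-standardized coefficients. Take any linear SEM with a fixed number of observed variables and any locally identified sparsity pattern. For almost every parameter with that pattern, the global maximizers are, with probability tending to one, exactly the oracle estimators of its finitely many equivalent sparsest representations. The assumptions are finite fourth moments, the usual tuning rates, and either a correct moment structure or a quadratic growth condition. Neither identifiability of the full model nor compactness is needed. In a correctly specified, fully exploratory model, the number of candidate latent variables may grow at any rate. For the unstandardized penalty on factor loadings, the same almost-everywhere conclusion holds with fixed factor variances, but it can fail at every parameter of a pattern under marker scaling.

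**Key words:** structural equation modeling, penalized likelihood, oracle property, identifiability, equivalent models, scale invariance.

## 1. Introduction

Structural equation modeling (SEM) represents the means and covariances of observed variables through linear relations among observed and latent variables. When theory leaves some relations open, penalized likelihood (PL) can select them from the data. Huang, Chen, and Weng (2017; hereafter HCW) developed this approach with the SCAD (Fan & Li, 2001) and MCP (Zhang, 2010) penalties. Their Theorem 1 gives a local maximizer with the oracle property but does not say which local maximizer it is. Their Theorem 2 asserts the property for the global maximizer under their Condition F, which requires the expected likelihood of the full model to have a unique maximizer with a nonsingular Hessian. Exploratory specifications often violate this condition. A factor model with all cross-loadings penalized, HCW's first example, can be rotated without changing its fit.

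Several works address PL without identifiability. Yoshida and Yoshida (2023) obtain oracle properties for a single parsimonious target in a compact parameter space. Deng, Bello, Ravikumar, and Aragam (2024) treat acyclic models with finitely many equivalent parameters. The closest work is that of Asiaee, Pal, O'Quinn, and Long (2026), on acyclic models for observed variables with correlated errors. They show that a generic parameter of a locally identified graph has finitely many sparsest representations. On a compact domain, and with a scale-dependent penalty, they recover the equivalence class by thresholding a global optimizer and then refitting. Khorasani, Najar, Salehkaleybar, and Kiyavash (2026) allow cycles, unbounded parameters, and a bounded number of exogenous latent variables. They use a discrete edge count, and their conclusion concerns the selected graph rather than the parameter estimate. Zhang, Chen, and Moustaki (2026) use a truncated $\ell_1$ penalty to screen latent path diagrams before comparing them by BIC.

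Compactness matters for a continuous penalty. A small coefficient costs almost nothing, yet it can have a large effect when other parameters diverge. A dense model can therefore pass for a sparse one. Section 4 shows that this happens in HCW's first example.

The current study removes this obstacle by measuring each coefficient against the residual noise of its own equation. Coefficients that are small in this sense can be deleted with a proportionally small change in the implied moments, however extreme the other parameters are. This yields a global oracle theorem on the whole parameter space, for almost every parameter of any locally identified pattern, under correct specification or a growth condition. The theorem allows feedback, correlated errors, endogenous latent variables, and equivalent models. It concerns the PL maximizer itself, without thresholding or refitting.

Some ingredients are known. Scaling coefficients by residual standard deviations inside a penalty appears in Akaike (1987), Städler, Bühlmann, and van de Geer (2010), and Aragam and Zhou (2015). Breheny and Huang (2011) rescale penalties by curvature. Generic comparison of models by dimension is used by Ghassami, Yang, Kiyavash, and Zhang (2020), Asiaee et al. (2026), and Khorasani et al. (2026). The smallness of the set where a polynomial map is not proper goes back to Jelonek (1993). To our knowledge, the uniform deletion bound and the resulting oracle theorems are new.

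Section 2 defines the method, and Section 3 states its properties. Section 4 gives two illustrations, and Section 5 discusses limitations. All proofs are in the appendices.

## 2. A Standardized PL Method for SEM

Let $Y$ contain $P$ observed variables, let $\eta$ contain $M$ latent variables, and put $V=(\eta^{\mathrm T},Y^{\mathrm T})^{\mathrm T}$. We use the reticular form (McArdle & McDonald, 1984)

$$V=a+\Pi V+\xi,\qquad \mathbb E(\xi)=0,\qquad \mathbb V\mathrm{ar}(\xi)=\Omega, \tag{1}$$

where $\Pi$ has zero diagonal. HCW's model, $Y=\nu+\Lambda\eta+\epsilon$ and $\eta=\alpha+\mathrm B\eta+\zeta$, is the case

$$a=\begin{pmatrix}\alpha\\ \nu\end{pmatrix},\qquad \Pi=\begin{pmatrix}\mathrm B&0\\ \Lambda&0\end{pmatrix},\qquad \Omega=\begin{pmatrix}\Phi&0\\0&\Psi\end{pmatrix}.$$

Each nonduplicated entry of $a$, $\Pi$, and $\Omega$ is either fixed or a separate coordinate of $\theta\in\mathbb R^Q$. The parameter space is

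$$\Theta=\{\theta:\ \Omega\succ0,\ \det(I-\Pi)\neq0\}.$$

The implied mean and covariance of $Y$ form a vector $\tau(\theta)=(\mu(\theta),\Sigma(\theta))$ of dimension $d=P(P+3)/2$, which is a rational function of $\theta$. Norms are Euclidean for vectors and spectral for matrices.

Let $\mathcal P$ index the penalized coordinates, none of which is a variance. The *active set* of $\theta$ is $\mathcal A(\theta)=\{q:q\notin\mathcal P\text{ or }\theta_q\ne0\}$, and $e(\theta)=|\mathcal A(\theta)|$. A *pattern* is an index set $\mathcal A$ containing all unpenalized indices, and $\Theta_{\mathcal A}=\{\theta\in\Theta:\theta_q=0\text{ for }q\notin\mathcal A\}$. One may also restrict the patterns to a family closed under removal of penalized indices, such as those giving acyclic diagrams. In that case $\Theta$ denotes the restricted set, and only patterns in the family are considered.

Let $t=(\bar Y,S)$ be the mean and covariance, with divisor $N$, of $N$ observations. The normal-theory log-likelihood is $\mathcal L(\theta)=\ell(\tau(\theta),t)$, where

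$$\ell((\mu,\Sigma),t)=-\tfrac12\log|\Sigma|-\tfrac12\operatorname{tr}\left[\Sigma^{-1}\{S+(\bar Y-\mu)(\bar Y-\mu)^{\mathrm T}\}\right].$$

The PL criterion is

$$\mathcal U(\theta,\gamma)=\mathcal L(\theta)-\sum_{q\in\mathcal P}\rho\big(w_q(\theta)|\theta_q|,\gamma\big), \tag{2}$$

with positive continuous weights $w_q$. Throughout, for fixed $\kappa,\delta>0$,

$$\rho(0,\gamma)=0,\qquad \kappa\gamma^2\min\{1,x/(\delta\gamma)\}\le\rho(x,\gamma)\le\kappa\gamma^2\quad(x>0). \tag{3}$$

By concavity, SCAD satisfies (3) with $\kappa=(\delta+1)/2$, and MCP satisfies it with $\kappa=\delta/2$.

The *raw weights* $w_q=1$ give HCW's criterion. With $\omega^{ii}$ denoting the $i$th diagonal entry of $\Omega^{-1}$, the *standardized weights* are defined by

$$w_q(\theta)^2=\begin{cases}\omega^{ii}\,\mathbb E_\theta(V_j^2)&\text{if }\theta_q=\Pi_{ij},\\ \omega^{ii}&\text{if }\theta_q=a_i,\\ \omega^{ii}\omega^{jj}&\text{if }\theta_q=\Omega_{ij},\ i\ne j.\end{cases} \tag{4}$$

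For example, with centered factors and uncorrelated errors, a loading enters the penalty as $|\lambda_{pm}|\,\mathrm{sd}(\eta_m)/\mathrm{sd}(\epsilon_p)$.

*Remark 1.* Under (4), $w_q(\theta)|\theta_q|$ is unchanged when any observed or latent variable is rescaled. The weights are evaluated at $\theta$, so no preliminary estimator is involved.

## 3. Asymptotic Properties of the PL Method

This section presents four theorems. Theorem 1 gives conditions under which the global maximizers equal the oracle estimators. Theorem 2, the main result, shows that the required identification condition holds almost everywhere. Theorem 3 removes any bound on the number of latent variables. Theorem 4 treats the raw weights on an expanding parameter set.

Let $\tau^*=(\mu^*,\Sigma^*)$ be the population moments, with $\Sigma^*\succ0$. Let $\theta^*\in\Theta$ be the target, and put $\tau^\circ=\tau(\theta^*)$. The model is *correctly specified* if $\tau^*=\tau^\circ$. Write $s=e(\theta^*)$, let $k$ be the number of nonzero penalized coordinates of $\theta^*$, and define

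$$\mathcal X=\{\theta\in\Theta:e(\theta)\le s\},\qquad \mathcal E=\{\theta\in\mathcal X:\tau(\theta)=\tau^\circ\}.$$

Our conditions are lettered from G to distinguish them from HCW's Conditions A–F.

**Condition G.** There is $g_0>0$ such that, for all $\theta\in\Theta$,
$$\ell(\tau^\circ,\tau^*)-\ell(\tau(\theta),\tau^*)\ge g_0\min\{1,\|\tau(\theta)-\tau^\circ\|^2\}.$$

**Condition H.** There are $K,r_0>0$ and a neighborhood of $\tau^\circ$ with the following property. Let $\tau(\theta)$ lie in that neighborhood, let $\mathcal J\subset\mathcal P$, and put $r=\sum_{q\in\mathcal J}w_q(\theta)|\theta_q|$. Let $\theta(z)$ be obtained by multiplying the coordinates in $\mathcal J$ by $1-z$. Whenever $|z|r\le r_0$,
$$\theta(z)\in\Theta,\qquad \left\|\frac{\mathrm d^i}{\mathrm dz^i}\tau(\theta(z))\right\|\le Kr^i\quad(i=1,2).$$

**Condition I.**

1. The set $\mathcal E=\{\theta^1,\dots,\theta^n\}$ is finite, with $\theta^1=\theta^*$. Each $\mathcal A_j=\mathcal A(\theta^j)$ has $s$ elements, and $\mathcal F_j=-\partial^2\ell(\tau(\theta^j),\tau^*)/\partial\theta_{\mathcal A_j}\partial\theta_{\mathcal A_j}^{\mathrm T}\succ0$.
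2. Along every sequence in $\mathcal X$ whose moments tend to $\tau^\circ$, the distance to $\mathcal E$ tends to zero.
3. The map $\tau$ takes every neighborhood of each $\theta^j$ in $\mathcal X$ onto a neighborhood of $\tau^\circ$ in $\tau(\mathcal X)$.

Condition G holds under correct specification, with $g_0$ depending only on $\tau^*$. Indeed, $\ell(\cdot,\tau^*)$ has compact superlevel sets and a unique, nondegenerate maximum at $\tau^*$. Condition G also allows misspecification. Suppose that $F_0$ has moments $\tau^\circ$ and that $\theta^*$ maximizes the expected likelihood under $F_1$. By linearity, G holds for every mixture $(1-x)F_0+xF_1$ with $0\le x<1$.

Condition I(2) excludes sparse representations that exist only as limits. Condition I(3) says that equivalent representations describe the same model near $\tau^\circ$; it follows from I(2) when $n=1$. Condition H concerns the weights and is supplied by the following lemma.

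**Lemma 1.** (Uniform deletion bound) *Condition H holds in each of the following cases:*

(a) *the weights are standardized, in which case the constants and the neighborhood depend only on $\tau^\circ$;*

(b) *the weights are raw, and the model is a factor model ($\mathrm B=0$, $\alpha=0$) with fixed factor variances in which only loadings are penalized;*

(c) *the weights are raw, and some closed neighborhood of $\tau^\circ$ has a compact preimage in $\Theta$.*

Under G and I(1), for $t$ near $\tau^*$, the likelihood has a unique maximizer $\tilde\theta^j$ in a small fixed neighborhood of $\theta^j$ in $\Theta_{\mathcal A_j}$. We call it the *oracle estimator* of $\theta^j$.

**Theorem 1.** (Global oracle property) *Under Conditions G–I, there is $c>0$ such that, whenever $0<\gamma\le c$ and $\|t-\tau^*\|\le c\gamma$,*

(a) *the global maximizers of $\mathcal U(\cdot,\gamma)$ on $\Theta$ are exactly $\tilde\theta^1,\dots,\tilde\theta^n$;*

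(b) *$\mathcal A(\tilde\theta^j)=\mathcal A_j$ for all $j$, and $\tau(\tilde\theta^1)=\dots=\tau(\tilde\theta^n)$.*

*Conversely, if the model is correctly specified, I(1) holds, and such a $c$ exists, then I(2) and I(3) hold.*

Existence of a maximizer is part of the conclusion. If $\theta^*$ is the unique sparsest representation, the maximizer is unique.

Theorem 1 also contains a corrected form of HCW's Theorem 2. Add to their Condition F the requirement that every sequence maximizing the expected likelihood converge to $\theta^*$. A Taylor expansion at $\theta^*$ then gives G, Lemma 1(c) gives H, and I holds with $n=1$. Section 4.1 shows that some addition is necessary. The next theorem dispenses with Condition F altogether.

**Theorem 2.** (Generic global oracle property) *Consider any model (1) and any pattern $\mathcal A^*$ such that $\partial\tau/\partial\theta_{\mathcal A^*}^{\mathrm T}$ has full column rank at one point of $\Theta_{\mathcal A^*}$. There is a Lebesgue null set $\mathcal N\subset\Theta_{\mathcal A^*}$ such that, for every $\theta^*\in\Theta_{\mathcal A^*}\setminus\mathcal N$, we have $\mathcal A(\theta^*)=\mathcal A^*$ and Condition G implies Condition I.*

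*In particular, with standardized weights, Theorem 1(a) and (b) hold for every such $\theta^*$ and every population that is correctly specified or, more generally, satisfies G. The same is true with raw weights for the factor models of Lemma 1(b).*

The rank assumption concerns only the true pattern. The full model and the competing patterns may be unidentified. The last sentence covers the SCAD and MCP factor analysis criteria of Hirose and Yamamoto (2014, 2015).

For the statistical consequences, write $\mathcal D(\theta)=2\{\ell(t,t)-\mathcal L(\theta)\}$ and $BIC(\theta)=\mathcal D(\theta)+e(\theta)\log N/N$. Let $\mathcal H_j$ be the covariance of the one-observation score for $\theta_{\mathcal A_j}$ at $\theta^j$.

**Corollary 1.** *Assume G–I, as is the case in the last two sentences of Theorem 2. Let the observations be independent and identically distributed with finite fourth moments, and let $\gamma\to0$ and $\sqrt N\gamma\to\infty$. Then*

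(a) *Theorem 1(a) and (b) hold with probability tending to one;*

(b) *$\sqrt N(\tilde\theta^j-\theta^j)_{\mathcal A_j}\longrightarrow_{\mathcal D}\mathcal N(0,\mathcal F_j^{-1}\mathcal H_j\mathcal F_j^{-1})$ for each $j$;*

(c) *under normality and correct specification, $\mathcal H_j=\mathcal F_j$, and every global maximizer $\hat\theta$ satisfies $N\mathcal D(\hat\theta)\longrightarrow_{\mathcal D}\chi^2_{d-s}$;*

(d) *with probability tending to one, BIC selects an oracle estimator from any collection of estimates that includes a global maximizer at this $\gamma$.*

Next, consider the *fully exploratory model* with $M$ latent variables. The intercepts and residual variances of $Y$ are free and unpenalized. The latent variables have zero intercepts and unit residual variances. All off-diagonal entries of $\Pi$ and $\Omega$ are penalized, and the patterns are unrestricted. A parameter with $M^*$ latent variables is embedded in a larger model by adding latent variables that are connected to nothing.

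**Theorem 3.** (Arbitrarily many latent variables) *Let $\mathcal A^*$ be a pattern of the fully exploratory model with $M^*$ latent variables that satisfies the rank assumption of Theorem 2. Use standardized weights and assume correct specification. For almost every $\theta^*\in\Theta_{\mathcal A^*}$, a single constant $c>0$ gives Theorem 1(a) and (b) for all $M\ge M^*$. Hence, under the sampling and tuning assumptions of Corollary 1, its part (a) holds for an arbitrary sequence $M=M_N\ge M^*$.*

Thus $Q$ may exceed $N$ by any amount without any increase in $\gamma$. HCW cautioned that no theory supports PL when a specification admits many equivalent models. Theorems 2 and 3 describe what the global maximizers do in that situation: they return all the sparsest equivalent representations, each estimated as if its pattern were known.

Finally, a slowly expanding bound recovers the exceptional parameters when the sparsest representation is unique. Let $h(\theta)=\|\theta\|+\|\Omega^{-1}\|+\|(I-\Pi)^{-1}\|$.

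**Theorem 4.** (Raw weights on an expanding set) *Use raw weights, and assume Condition G, $\mathcal E=\{\theta^*\}$, and $\mathcal F_1\succ0$. There is $c>0$ such that, whenever $0<\gamma\le c$ and $\|t-\tau^*\|\le c\gamma$, the oracle estimator $\tilde\theta^1$ is the unique maximizer of $\mathcal U(\cdot,\gamma)$ on $\{\theta\in\Theta:h(\theta)\le\log(1/\gamma)\}$.*

Under correct specification, these hypotheses follow from those of HCW's local theorem. Theorem 4 therefore identifies the local maximizer whose existence they proved.

## 4. Two Illustrations

### 4.1. Illustration 1: Condition F Is Not Sufficient

Take four latent variables $\eta_0,\dots,\eta_3$. Fix $\Lambda=\Psi=I_4$ and $\alpha=0$, and let $\nu$ and the diagonal matrix $\Phi$ be free. The structural equations are $\eta_0=\zeta_0$ and

$$\eta_1=b_1\eta_3+g_1\eta_0+\zeta_1,\qquad \eta_2=b_2\eta_1+g_2\eta_0+\zeta_2,\qquad \eta_3=b_3\eta_2+g_3\eta_0+\zeta_3,$$

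with all six coefficients penalized. Identification in cycles of this kind was studied by Drton, Foygel, and Sullivant (2011).

Let the population be normal with nonzero intercepts, and let $\eta_0$, $\eta_3-\eta_0$, $\eta_2-\eta_3$, and $\eta_1-\eta_2$ be independent standard normal variables. This population is represented by $\theta^*$ with

$$b=(0,\tfrac23,\tfrac12),\qquad g=(1,\tfrac13,\tfrac12),\qquad \operatorname{diag}\Phi=(1,3,\tfrac23,\tfrac12).$$

In the model, the $(1,3)$ entry of the conditional precision matrix of $(\eta_1,\eta_2,\eta_3)$ given $\eta_0$ is $-b_1/\mathbb V\mathrm{ar}(\zeta_1)$. Its population value is zero, which forces $b_1=0$. Successive regressions then determine all other parameters. The same argument applied to differentials shows that the full Jacobian is injective at $\theta^*$. Hence HCW's Conditions A–F hold with SCAD or MCP.

Now take $b=(x,1,1)$, $g=(-x,0,0)$, and $\operatorname{diag}\Phi=(1,x^2,1,1)$ with $x>1$. The first equation becomes $\eta_3-\eta_0-\eta_1/x=-\zeta_1/x$, so the moments tend to $\tau^*$ as $x\to\infty$. Only four penalized coefficients are nonzero, which gives

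$$\sup_\Theta\mathcal U\ge\ell(\tau^*,t)-4\kappa\gamma^2.$$

On a small fixed neighborhood of $\theta^*$, however, $\mathcal U\le\ell(t,t)-5\kappa\gamma^2$ for small $\gamma$. Moreover, $\ell(t,t)-\ell(\tau^*,t)=O_p(N^{-1})=o_p(\gamma^2)$. With probability tending to one, no global maximizer lies in that neighborhood.

HCW's Theorem 2 is therefore false on the full space $\Theta$. The argument applies to standardized weights as well, so the null set in our Theorem 2 cannot be omitted.

### 4.2. Illustration 2: The Scaling of Factors Matters

Consider HCW's oblique three-factor model, with indicator clusters $\{1,2,3\}$, $\{4,5,6\}$, $\{7,8,9\}$, diagonal $\Psi$, and all cross-loadings penalized. Fix the marker loadings $\lambda_{11}=\lambda_{42}=\lambda_{73}=1$, and leave $\Phi$ free. Let $\mathcal A^*$ contain the five cross-loadings $\lambda_{12},\lambda_{51},\lambda_{61},\lambda_{81},\lambda_{91}$.

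This pattern satisfies the rank assumption of Theorem 2. Generically, the row triples $\{1,2,7\}$, $\{3,4,8\}$, and $\{5,6,9\}$ of $\Lambda$ are nonsingular. Deleting any row thus leaves two disjoint submatrices of rank three, and under this condition $\Sigma$ determines $\Psi$ and $\Lambda\Phi\Lambda^{\mathrm T}$ (Anderson & Rubin, 1956). Within the column space of $\Lambda$, the first column is determined by its fixed entries in rows 1, 4, and 7. The other two are determined by rows 2, 4, and 7. So $\tau$ is injective on an open subset of $\Theta_{\mathcal A^*}$ and has full rank somewhere.

Take any $\theta\in\Theta_{\mathcal A^*}$ whose five cross-loadings exceed $\delta\gamma$ in absolute value. For $x\ne0$, replace the first column $\Lambda_1$ by

$$x\Lambda_1+(1-x)\Lambda_2/\lambda_{12}.$$

This replaces $\Lambda$ by $\Lambda T$ for an invertible $T$ and preserves the markers. Replacing $\Phi$ by $T^{-1}\Phi T^{-\mathrm T}$ preserves the likelihood. As $x\to0$, all cross-loadings except those in positions $(1,2)$, $(4,1)$, $(5,1)$, and $(6,1)$ tend to zero. The raw SCAD or MCP penalty falls from $5\kappa\gamma^2$ to at most $4\kappa\gamma^2+o(1)$. Thus $\theta$ is not a global maximizer.

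With raw weights and marker scaling, the global oracle property consequently fails at every parameter with this pattern. By Theorem 2, it holds at almost every such parameter if the weights are standardized, or if the factor variances are fixed in place of the markers.

## 5. Conclusion and Future Direction

Residual standardization extends the global oracle property to unidentified SEMs on their whole parameter space, for almost every parameter of a locally identified pattern, under correct specification or Condition G. The usual tuning rates suffice.

Three limitations remain. First, the results concern global maximizers. We do not show that any algorithm finds them, and HCW's ECM algorithm would need modification because the weights depend on $\theta$. Second, the constant $c$ depends on the population, so the results are not uniform over weak signals. Third, $P$ is fixed. Sparse factor models of growing dimension are studied by Poignard and Terada (2023), and combining that regime with the deletion bound is a natural next step.

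## Appendix A: Proof of Lemma 1

(a) Write the matrices at $\theta(z)$ as $a-z\Delta_a$, $\Pi-z\Delta_\Pi$, and $\Omega-z\Delta_\Omega$. Put

$$R=\Omega^{1/2},\qquad T=(I-\Pi)^{-1}R,\qquad m=(I-\Pi)^{-1}a,$$
$$A=R^{-1}\Delta_\Pi T,\qquad v=R^{-1}(\Delta_a+\Delta_\Pi m),\qquad D=R^{-1}\Delta_\Omega R^{-1}.$$

For coordinate vectors $\mathbf e_i$, we have $\|R^{-1}\mathbf e_i\|^2=\omega^{ii}$ and $\|T^{\mathrm T}\mathbf e_j\|^2+m_j^2=\mathbb E_\theta(V_j^2)$. By (4), each $q\in\mathcal J$ contributes a term of norm at most $w_q|\theta_q|$ to $A$ and to $v$, and at most $2w_q|\theta_q|$ to $D$. Hence $\|A\|\le r$, $\|v\|\le r$, and $\|D\|\le2r$. Also,

$$I-\Pi+z\Delta_\Pi=R(I+zA)T^{-1},\qquad \Omega-z\Delta_\Omega=R(I-zD)R.$$

If $|z|r\le1/4$, then $\|(I+zA)^{-1}\|\le4/3$ and $\|zD\|\le1/2$. Since also $\mathcal A(\theta(z))\subset\mathcal A(\theta)$, it follows that $\theta(z)\in\Theta$.

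Let $T_Y$ consist of the last $P$ rows of $T$. Then $T_YT_Y^{\mathrm T}=\Sigma(\theta)$, and

$$\mu(\theta(z))=\mu(\theta)-zT_Y(I+zA)^{-1}v,$$
$$\Sigma(\theta(z))=T_Y(I+zA)^{-1}(I-zD)(I+zA)^{-\mathrm T}T_Y^{\mathrm T}.$$

Every term of the $i$th derivative of these expressions contains $i$ factors from $A$, $v$, and $D$, and possibly a factor $zA$ of norm at most $1/4$. The remaining factors are bounded by absolute constants or by $\|T_Y\|=\|\Sigma(\theta)\|^{1/2}$. Condition H follows on the unit ball around $\tau^\circ$, with $r_0=1/4$ and with $K$ independent of $M$ and $Q$.

(b) Here $\mu$ is constant, $\theta(z)\in\Theta$ for all $z$, and $\Sigma(\theta(z))=(\Lambda-z\Delta)\Phi(\Lambda-z\Delta)^{\mathrm T}+\Psi$. The bounds follow from $\|\Lambda\Phi^{1/2}\|^2\le\|\Sigma(\theta)\|$ and $\|\Delta\Phi^{1/2}\|\le r\max_m\Phi_{mm}^{1/2}$.

(c) Here $\|\theta(z)-\theta\|\le|z|r$, and the first two derivatives of $\tau$ are bounded on a small neighborhood of the compact preimage. ∎

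## Appendix B: Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Under G, there are $c_1,C_1>0$, depending only on $\tau^*$, $\tau^\circ$, and $g_0$, such that $\|t-\tau^*\|\le c_1$ and $\mathcal L(\theta)\ge\mathcal L(\theta^*)-1$ imply*

$$\mathcal L(\theta)-\mathcal L(\theta^*)\le C_1\|t-\tau^*\|^2-c_1\|\tau(\theta)-\tau^\circ\|^2.$$

*Proof.* For $t$ near $\tau^*$, we have $S\succeq\sigma I$ with a fixed $\sigma>0$. If $x_p$ are the eigenvalues of $\Sigma$, then

$$-2\ell((\mu,\Sigma),t)\ge\sum_p(\log x_p+\sigma/x_p)+\|\bar Y-\mu\|^2/\max_px_p.$$

Hence $\tau(\theta)$ and $\tau^\circ$ lie in a fixed compact convex set of moment vectors with positive definite covariance. On that set, the gradient of $\ell(\cdot,t)-\ell(\cdot,\tau^*)$ is $O(\|t-\tau^*\|)$. Condition G gives

$$\mathcal L(\theta)-\mathcal L(\theta^*)\le C\|t-\tau^*\|\,\|\tau(\theta)-\tau^\circ\|-g'\|\tau(\theta)-\tau^\circ\|^2$$

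for some $C,g'>0$. Young's inequality completes the proof. ∎

**Lemma 3.** *Under G and I, there is $c_2>0$ such that the following hold for $\|t-\tau^*\|\le c_2$.*

(i) *The maximizers of $\mathcal L$ on $\mathcal X$ are exactly the $\tilde\theta^j$. They satisfy Theorem 1(b), and $w_q(\tilde\theta^j)|\tilde\theta^j_q|\ge c_2$ for $q\in\mathcal A_j\cap\mathcal P$.*

(ii) *Every $\theta\in\mathcal X$ with $\|\tau(\theta)-\tau^\circ\|\le c_2$ has $e(\theta)=s$.*

*Proof.* By G, each $\theta^j$ maximizes $\ell(\tau(\cdot),\tau^*)$. By I(1) and the implicit function theorem, we can choose disjoint open balls $O_j\subset\Theta_{\mathcal A_j}$ centered at $\theta^j$ with two properties. First, the active set equals $\mathcal A_j$ on the closure of $O_j$, which lies in $\Theta$. Second, for $t$ near $\tau^*$, the likelihood is strictly concave on $O_j$ and has a maximizer $\tilde\theta^j$ there that depends smoothly on $t$. Since $e(\theta^j)=s$, the ball $O_j$ is a neighborhood of $\theta^j$ in $\mathcal X$.

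By I(2) and I(3), some ball $\mathcal V$ around $\tau^\circ$ satisfies

$$\mathcal X\cap\tau^{-1}(\mathcal V)\subset\bigcup_jO_j,\qquad \tau(\mathcal X)\cap\mathcal V\subset\tau(O_j)\quad\text{for every }j.$$

The first inclusion proves (ii).

By Lemma 2, for $t$ near $\tau^*$, every $\theta\in\mathcal X$ with $\mathcal L(\theta)\ge\mathcal L(\theta^*)$ has $\tau(\theta)\in\mathcal V$. This includes every $\tilde\theta^i$. Thus $\tau(\tilde\theta^i)\in\tau(O_j)$, so $\mathcal L(\tilde\theta^i)\le\mathcal L(\tilde\theta^j)$. Symmetry gives equality, and uniqueness on $O_j$ gives $\tau(\tilde\theta^i)=\tau(\tilde\theta^j)$. The first inclusion shows that $\mathcal L$ has no other maximizers on $\mathcal X$. The bound on the weighted coordinates follows by continuity. ∎

*Proof of Theorem 1.* Put $\varepsilon=c\gamma$ and $\tilde{\mathcal L}=\mathcal L(\tilde\theta^j)\ge\mathcal L(\theta^*)$. Constants $C$ below do not depend on $c$, $\gamma$, $t$, or $\theta$, and $c$ is taken sufficiently small. Lemmas 2 and 3 give

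$$\sup_\Theta\mathcal L\le\tilde{\mathcal L}+C_1\varepsilon^2,\qquad \mathcal U(\tilde\theta^j,\gamma)=\tilde{\mathcal L}-k\kappa\gamma^2. \tag{5}$$

It suffices to show that any $\theta\in\Theta$ with $\mathcal U(\theta,\gamma)\ge\tilde{\mathcal L}-k\kappa\gamma^2$ is an oracle estimator.

*Step 1: Few coordinates are large.* Let

$$\mathcal B=\{q\in\mathcal P:w_q(\theta)|\theta_q|\ge\delta\gamma\},\qquad \mathcal J=\mathcal P\setminus\mathcal B,\qquad r=\sum_{q\in\mathcal J}w_q(\theta)|\theta_q|.$$

By (3) and (5),

$$\kappa\gamma^2(|\mathcal B|-k)+\kappa\gamma r/\delta\le\mathcal L(\theta)-\tilde{\mathcal L}\le C_1c^2\gamma^2. \tag{6}$$

When $C_1c^2<\kappa$, this implies $|\mathcal B|\le k$ and $r\le(k+1)\delta\gamma$. It also implies $\mathcal L(\theta)\ge\mathcal L(\theta^*)-k\kappa\gamma^2$. Lemma 2 then gives $\|\tau(\theta)-\tau^\circ\|\le C\gamma$.

*Step 2: Delete the small coordinates.* By H, the point $\theta(1)$ belongs to $\mathcal X$ and satisfies $\|\tau(\theta(1))-\tau^\circ\|\le C\gamma\le c_2$. Lemma 3 yields $|\mathcal B|=k$ and $\mathcal L(\theta(1))\le\tilde{\mathcal L}$. Therefore (6) gives

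$$\mathcal L(\theta)\ge\tilde{\mathcal L},\qquad r\le Cc\,\varepsilon\le\varepsilon,\qquad \kappa\gamma r/\delta\le\mathcal L(\theta)-\mathcal L(\theta(1)). \tag{7}$$

*Step 3: The small coordinates were already zero.* Suppose $r>0$. Define $f(z)=\mathcal L(\theta(z))$ for $|z|\le\varepsilon/r$, an interval that contains $[0,1]$. By H, $\theta(z)\in\Theta$ on this interval, and its moments stay within $C\gamma$ of $\tau^\circ$. The chain rule and H therefore give $|f''(z)|\le Cr^2$. By (5) and (7), $f(z)\le f(0)+C_1\varepsilon^2$.

We now use the classical Landau argument. Taylor's formula at $z=\pm\varepsilon/r$ gives $|f'(0)|\,\varepsilon/r\le C\varepsilon^2$, that is, $|f'(0)|\le C\varepsilon r$. Hence

$$\mathcal L(\theta)-\mathcal L(\theta(1))=f(0)-f(1)\le C\varepsilon r+Cr^2\le Cc\,\gamma r.$$

This contradicts (7) for small $c$. Thus $r=0$, so $\theta\in\mathcal X$ and $\mathcal L(\theta)\ge\tilde{\mathcal L}$. Lemma 3(i) proves (a) and (b).

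*The converse.* Fix $\gamma\le c$ so small that the second identity in (5) holds for all $t$ near $\tau^*$. Let $\theta_{(i)}\in\mathcal X$ satisfy $t_i=\tau(\theta_{(i)})\to\tau^*$. With sample moments $t_i$, the point $\theta_{(i)}$ fits perfectly and has penalty at most $k\kappa\gamma^2$. For large $i$, it is therefore a global maximizer.

By (a), $\theta_{(i)}$ equals some $\tilde\theta^j(t_i)$, which proves I(2). By (b), $t_i=\tau(\tilde\theta^j(t_i))$ for every $j$. Since $\tilde\theta^j(t_i)\to\theta^j$ within $\mathcal X$, this proves I(3). ∎

*Proof of Corollary 1.* Part (a) follows from $t-\tau^*=O_p(N^{-1/2})$.

For (b), expand the score equation for $\tilde\theta^j$ around $\theta^j$. The score at $\theta^j$ is an average of independent, identically distributed terms with mean zero and covariance $\mathcal H_j$. The Hessian is continuous in $(\theta,t)$ and tends to $-\mathcal F_j$.

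Part (c) follows from (a), the information equality, and Wilks' theorem for a regular $s$-dimensional submodel of the normal family.

For (d), suppose $BIC(\theta)\le BIC(\tilde\theta^1)$. By Lemma 2,

$$(e(\theta)-s)\frac{\log N}{2N}\le\mathcal L(\theta)-\tilde{\mathcal L}\le O_p(N^{-1}),$$

uniformly in $\theta$. With probability tending to one, every such $\theta$ lies in $\mathcal X$ and satisfies $\mathcal L(\theta)\ge\tilde{\mathcal L}-s\log N/(2N)$. Lemmas 2 and 3(ii) then force $e(\theta)=s$. Hence $\mathcal L(\theta)\ge\tilde{\mathcal L}$, and Lemma 3(i) applies. ∎

## Appendix C: Proofs of Theorems 2 and 3

We use the following facts about semialgebraic sets (Bochnak, Coste, & Roy, 1998, Chapter 2).

- Closures, and images and preimages under semialgebraic maps, are semialgebraic. Closures and images do not increase dimension.
- The frontier $\overline X\setminus X$ of a nonempty set $X$ has smaller dimension than $X$.
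- Every semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds.
- A set of dimension $s$ has a coordinate projection onto $\mathbb R^s$ whose image has interior. A subset of $\mathbb R^s$ of smaller dimension is Lebesgue null.

*Proof of Theorem 2.* Put $s=|\mathcal A^*|$. The set $\mathcal X=\{e\le s\}$ is semialgebraic, closed in $\Theta$, and of dimension $s$. We define three semialgebraic sets of moment vectors, each of dimension less than $s$.

First, let $Z_1$ be the image of all $\theta\in\mathcal X$ at which $\partial\tau/\partial\theta_{\mathcal A(\theta)}^{\mathrm T}$ has rank less than $s$. This includes every $\theta$ with $e(\theta)<s$. If $Z_1$ had dimension $s$, some pattern of size $s$ and some coordinate projection of $\tau$ would have an open set of critical values. That contradicts Sard's theorem.

Second, consider the graph

$$\Gamma=\left\{\left(\theta/\sqrt{1+\|\theta\|^2},\ \tau(\theta)\right):\theta\in\mathcal X\right\},$$

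and let $Z_2$ be the projection of $\overline\Gamma\setminus\Gamma$ onto the moment coordinates. Then $\dim Z_2<s$. Suppose that $\theta_{(i)}\in\mathcal X$ and $\tau(\theta_{(i)})\to y\notin Z_2$. The first components of the corresponding points of $\Gamma$ are bounded, so a subsequence of these points converges. Its limit must lie in $\Gamma$. Hence a subsequence of $\theta_{(i)}$ converges in $\mathcal X$.

Third, partition $\tau(\mathcal X)$ into finitely many smooth semialgebraic submanifolds. Let $Z_3$ be the union of all their frontiers and all pieces of dimension less than $s$. Near any of its points outside $Z_3$, the set $\tau(\mathcal X)$ coincides with one $s$-dimensional piece.

Let $\mathcal N=\Theta_{\mathcal A^*}\cap\tau^{-1}(Z_1\cup Z_2\cup Z_3)$. By assumption, some $s\times s$ minor of the Jacobian is a nonzero rational function on $\Theta_{\mathcal A^*}$. It cannot vanish on an open set. If $\mathcal N$ had interior, $\tau(\mathcal N)$ would therefore have dimension $s$, which is impossible. So $\mathcal N$ is null.

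Fix $\theta^*\in\Theta_{\mathcal A^*}\setminus\mathcal N$. Since $\tau^\circ\notin Z_1$, every point of $\mathcal E$ has $s$ active coordinates and a Jacobian of rank $s$. In particular, $\mathcal A(\theta^*)=\mathcal A^*$. Near a point of $\mathcal E$, the set $\mathcal X$ coincides with a single coordinate subspace, on which $\tau$ is locally injective. Thus $\mathcal E$ is discrete.

Since $\tau^\circ\notin Z_2$, every sequence in $\mathcal X$ with moments tending to $\tau^\circ$ has a subsequence converging to a point of $\mathcal E$. This proves I(2). It also shows that $\mathcal E$ is compact, and hence finite.

Since $\tau^\circ\notin Z_3$, near each $\theta^j$ the map $\tau|_{\mathcal X}$ is an immersion between $s$-dimensional manifolds. It is therefore a local diffeomorphism, which proves I(3).

Finally, G and the rank condition give

$$\ell(\tau^\circ,\tau^*)-\ell(\tau(\theta^j+v),\tau^*)\ge g'\|v\|^2$$

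for some $g'>0$ and all small $v$ supported on $\mathcal A_j$. Hence $\mathcal F_j\succ0$, and I(1) holds. The remaining assertions follow from Lemma 1 and Theorem 1. ∎

*Proof of Theorem 3.* Put $M_0=\max\{M^*,2k\}$. Apply Theorem 2 to the finitely many values $M^*\le M\le M_0$, and exclude the union of the resulting null sets.

Let $M>M_0$. A point of $\mathcal X$ has at most $k$ nonzero penalized entries, and these involve at most $2k$ latent variables. It is therefore obtained from a point of the corresponding set for $M_0$ by adding unconnected latent variables and relabeling. Conversely, every point obtained in this way belongs to $\mathcal X$.

These operations preserve $e$, $\tau$, and the standardized sizes of the nonzero coordinates. They also carry oracle estimators to oracle estimators. So I(1) and both conclusions of Lemma 3 hold for $M$, with the same $c_2$ as for $M_0$.

Under correct specification, the constants in Lemmas 1(a) and 2 depend only on $\tau^*$. Steps 1–3 of Appendix B use only these constants, together with $c_2$, $k$, $\kappa$, and $\delta$. Hence $c$ can be chosen independently of $M$. ∎

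## Appendix D: Proof of Theorem 4

Construct $O_1$ and $\tilde\theta^1$ as in the first paragraph of the proof of Lemma 3, which uses only G and I(1). For small $c$, the estimator $\tilde\theta^1$ satisfies the bound on $h$, and (5) holds.

Choose $b>0$ so that the closed ball of radius $2b$ around $\theta^*$ lies in $\{\Omega\succ0,\ \det(I-\Pi)\ne0\}$ and meets $\mathcal X$ only within $O_1$. Let $\pi(\theta)$ be the sum of the $|\mathcal P|-k$ smallest values of $|\theta_q|$, $q\in\mathcal P$. The continuous semialgebraic function

$$W(\theta)=\|\tau(\theta)-\tau^\circ\|+\pi(\theta)$$

vanishes on $\Theta$ only at $\theta^*$, because $\mathcal E=\{\theta^*\}$. The sublevel sets of $h$ in $\Theta$ are compact. Therefore

$$m(x)=\min\Big(\{1\}\cup\{W(\theta):\theta\in\Theta,\ h(\theta)\le x,\ \|\theta-\theta^*\|\ge b\}\Big)$$

is positive and semialgebraic. A semialgebraic function of one variable grows at most polynomially (Bochnak et al., 1998, Section 2.6). Applied to $1/m$, this gives $m(x)\ge x^{-p}$ for some $p>0$ and all large $x$.

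Let $h(\theta)\le\log(1/\gamma)$ and $\mathcal U(\theta,\gamma)\ge\mathcal U(\tilde\theta^1,\gamma)$. Step 1 of Appendix B applies unchanged. Since $|\mathcal B|\le k$, we have $\pi(\theta)\le r$. Thus, for small $c$,

$$W(\theta)\le C\gamma<\{\log(1/\gamma)\}^{-p},$$

and so $\|\theta-\theta^*\|<b$.

For such $\theta$, the bounds in Condition H hold with $r_0=b$ and a fixed $K$, because $\tau$ is smooth on the closed ball of radius $2b$. Also $\theta(1)\in O_1$, so $|\mathcal B|=k$ and $\mathcal L(\theta(1))\le\tilde{\mathcal L}$. This gives (7), and Step 3 gives $r=0$. Hence $\theta\in O_1$ and $\mathcal L(\theta)\ge\tilde{\mathcal L}$, which forces $\theta=\tilde\theta^1$. ∎

## References

Akaike, H. (1987). Factor analysis and AIC. *Psychometrika*, *52*, 317–332.

Anderson, T. W., & Rubin, H. (1956). Statistical inference in factor analysis. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* (Vol. 5, pp. 111–150).

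Aragam, B., & Zhou, Q. (2015). Concave penalized estimation of sparse Gaussian Bayesian networks. *Journal of Machine Learning Research*, *16*, 2273–2328.

Asiaee, A., Pal, S., O'Quinn, J., & Long, J. P. (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Berlin: Springer.

Breheny, P., & Huang, J. (2011). Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. *The Annals of Applied Statistics*, *5*, 232–253.

Deng, C., Bello, K., Ravikumar, P., & Aragam, B. (2024). Markov equivalence and consistency in differentiable structure learning. arXiv:2410.06163.

Drton, M., Foygel, R., & Sullivant, S. (2011). Global identifiability of linear structural equation models. *The Annals of Statistics*, *39*, 865–886.

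Fan, J., & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, *96*, 1348–1360.

Ghassami, A., Yang, A., Kiyavash, N., & Zhang, K. (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In *Proceedings of the 37th International Conference on Machine Learning*.

Hirose, K., & Yamamoto, M. (2014). Estimation of an oblique structure via penalized likelihood factor analysis. *Computational Statistics and Data Analysis*, *79*, 120–132.

Hirose, K., & Yamamoto, M. (2015). Sparse estimation via nonconcave penalized likelihood in factor analysis model. *Statistics and Computing*, *25*, 863–875.

Huang, P.-H., Chen, H., & Weng, L.-J. (2017). A penalized likelihood method for structural equation modeling. *Psychometrika*, *82*, 329–354.

Jelonek, Z. (1993). The set of points at which a polynomial map is not proper. *Annales Polonici Mathematici*, *58*, 259–266.

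Khorasani, S., Najar, A., Salehkaleybar, S., & Kiyavash, N. (2026). Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618.

McArdle, J. J., & McDonald, R. P. (1984). Some algebraic properties of the reticular action model for moment structures. *British Journal of Mathematical and Statistical Psychology*, *37*, 234–251.

Poignard, B., & Terada, Y. (2023). Sparse factor models of high dimension. arXiv:2307.05952.

Städler, N., Bühlmann, P., & van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *TEST*, *19*, 209–256.

Yoshida, J., & Yoshida, N. (2023). Penalized estimation for non-identifiable models. arXiv:2301.09131.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, *38*, 894–942.

Zhang, S., Chen, Y., & Moustaki, I. (2026). Data-driven learning of directed acyclic graphs in Gaussian linear structural equation models with latent variables. arXiv:2610.27873.
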